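\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{\bf How many nonlinear units does a spherical Hopfield model need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spherical Hopfield model owes its retrieval phase to one nonlinear term
per pattern. We determine how far the number of such terms can be reduced.
We allow arbitrary symmetric pair couplings of spectral width at most one
between $N$ spherical neurons, together with an arbitrary smooth function of
$r=o(N)$ linear forms. We ask how many random patterns can be held in
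long-lived states with overlap above $m$ at a fixed temperature $T>0$. For
$m^2<1-T$ the optimal capacity is asymptotic to $r\ln(N/r)/h_*$, where
$\sum_{k\in\mathbb Z}\sech^2(kh_*/2)=(1-T)/m^2$. For $m^2>1-T$ it is only of
order $r$. The upper bound rests on a sharp inequality for matrices of low
displacement rank. In the first regime, and for $r\ge2$, networks arbitrarily
close to the optimum also recall their patterns under Langevin dynamics from
random cues of any fixed positive overlap.
\end{abstract}

\section{Introduction}

An associative memory needs many attractors, and therefore some nonlinearity.
In the Hopfield model \cite{H82} each binary neuron supplies its own. Spherical
neurons share a single constraint, and Boll\'e, Nieuwenhuizen, P\'erez Castillo
and Verbeiren \cite{BNPV} found that Hebbian pair couplings then give no
retrieval. They restored it by adding the fourth power of every overlap to the
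Hamiltonian. Their replica solution, at unit quartic coupling and zero
temperature, has capacity $4N/27$. In present terminology their network has one
nonlinear hidden unit per pattern.

Later spherical models reach polynomial and exponential capacities in $N$
\cite{KH21,LM24,OT26}, but they too spend one hidden unit on each pattern.
Kafraj, Krotov and Latham \cite{KKL26} recently addressed this restriction for
unconstrained continuous neurons, and obtained $2^r$ attractors from $r$ hidden
units. Those attractors lie in one $r$-dimensional subspace, so they can
approximate only $O(r)$ nearly orthogonal patterns. To our knowledge it has
remained open whether a spherical network can store many more independent
patterns than it has nonlinear units. Counting parameters gives no obstruction,
since the pair couplings alone contain of order $N^2$ of them.

Here we answer this question, with the exact constant, for $r=o(N)$ hidden units
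and fixed temperature $T>0$. Temperature is measured in units of the spectral
width allowed for the pair couplings. We optimize over all such couplings and
all smooth nonlinearities. There is a transition in the required overlap $m$.
For $m^2>1-T$, one unit per pattern is optimal up to a constant factor. For
$m^2<1-T$, each unit can serve $\ln(N/r)/h_*$ patterns and asymptotically no
more, with $h_*$ given by an explicit equation. In particular, one unit suffices
for of order $\ln N$ patterns, whereas an extensive load needs extensively many
units.

The gain comes from the spherical constraint itself. The amplitude of the hidden
units sets the Lagrange multiplier, and the multiplier selects one of many
geometrically spaced scales in the spectrum of the pair couplings. The main work
is to prove that no other design does better. We show that the mean retrieval
states approximately solve a Sylvester equation whose right-hand side has rank
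$r$. Such solutions are known to have logarithmic numerical rank \cite{BT17},
which explains the order of magnitude. To find the constant we reduce the
problem to energy minimization on a circle, where the linear programming method
of Cohn and Kumar \cite{CK07} is sharp.

Section 2 defines the networks and states the results. Section 3 establishes the
capacity, section 4 treats recall from a noisy cue, and section 5 concludes.

\section{A spherical network with few hidden units}

Let $\sum_{i=1}^N\sigma_i^2=N$ and put $x=\sigma/\sqrt N$. The patterns
$\xi^1,\xi^2,\dots$ have independent standard gaussian components. We write
$\bar\xi^\mu=\xi^\mu/\sqrt N$, so that the overlaps are
$m^\mu=\bar\xi^\mu\cdot x$. A \emph{network with $r$ hidden units} is a
Hamiltonian $\mathcal H=NE(x)$ with
\begin{equation}
E(x)=-\tfrac12\,x\cdot Jx+V(w_1\cdot x,\dots,w_r\cdot x). \label{model}
\end{equation}
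The symmetric matrix $J$, the vectors $w_i$ and the smooth function $V$ may
depend in any way on $N$ and on the patterns. To fix the unit of temperature we
require the spectrum of $J$ to lie in an interval of length one. No bound is
placed on $V$. The model of \cite{BNPV} with $p$ patterns has $r=p$ and
$V=-\frac{u_0}4\sum_\mu(m^\mu)^4$. Its Hebbian matrix has spectral width
$1+o(1)$ when $p=o(N)$.

After adding a constant and redefining $V$, we can write \eqref{model} as
\begin{equation}
E(x)=\tfrac12\,x\cdot Dx+V(y),\qquad 0\le D\le1, \label{model2}
\end{equation}
where $y$ is the orthogonal projection of $x$ on a subspace of dimension $r$.

Put $\eps=T/N$. The Langevin dynamics has generator
$\mathcal L=\eps\Delta-\nabla E\cdot\nabla$ and Gibbs measure
$\pi(dx)\propto e^{-E/\eps}dx$. Throughout, $\nabla$ and $\Delta$ act along the
sphere, and $\partial$ denotes a euclidean gradient. Fix $0<m<1$. From any
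starting point in the cap $\{m^\mu>m\}$, the probability of staying in the cap
up to time $t$ decays as $e^{-\gamma_\mu t+o(t)}$. The escape rate is the lowest
Dirichlet eigenvalue
\begin{equation}
\gamma_\mu=\inf_\varphi\frac{\eps\int|\nabla\varphi|^2d\pi}{\int\varphi^2d\pi},
\label{rate}
\end{equation}
where $\varphi$ runs over nonzero smooth functions vanishing outside the cap.

We call pattern $\mu$ \emph{stored} if $\gamma_\mu\le r/N$. This requirement is
deliberately weak, which makes the upper bound stronger. Our constructions have
lifetimes beyond every power of $N$. The \emph{capacity} $p_c$ is the supremum of
the numbers $p$ for which some network with $r$ hidden units stores
$\xi^1,\dots,\xi^p$.

The function
\begin{equation}
\Theta(h)=\sum_{k\in\mathbb Z}\sech^2(kh/2),\qquad h>0,
\end{equation}
decreases continuously from $\infty$ to $1$. For $m^2<1-T$ we define $h_*$ by
\begin{equation}
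m^2\,\Theta(h_*)=1-T. \label{hstar}
\end{equation}

\begin{theorem}\label{cap}
Fix $T>0$ and $0<m<1$, and let $N\to\infty$ with $1\le r=o(N)$.
\begin{itemize}
\item[(a)] If $m^2<1-T$, then in probability
\[
\frac{p_c}{r\ln(N/r)}\longrightarrow\frac1{h_*}.
\]
With probability tending to one, every fixed fraction less than one of this
capacity is attained with escape rates at most $\exp[-r(N/r)^c]$, for some
$c>0$. One can take $V=\sum_i\phi(y_i)$ with $\phi'$ bounded uniformly in $N$.
If $r/\ln\ln N\to\infty$, one can instead take $V$ to be a polynomial of degree
four.
\item[(b)] If $m^2>1-T$, then $r\le p_c=O(r)$ with probability tending to one.
\end{itemize}
\end{theorem}

In terms of $q=m^2/(1-T)$ we have $h_*\sim4q$ as $q\to0$, and
$h_*=\ln[8/(1-q)]+o(1)$ as $q\to1$. For $q=1/2$, $2/3$ and $9/10$ the values are
about $2.00$, $2.72$ and $4.26$.

The theorem holds along every sequence $r=o(N)$, so a diagonal argument also
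gives the behaviour at small extensive load $p=\alpha N$. Let first
$N\to\infty$ and then $\alpha\to0$. For $m^2<1-T$ the least number of hidden
units is
\begin{equation}
r_{\min}=\big(h_*+o(1)\big)\frac{p}{\ln(1/\alpha)},
\end{equation}
compared with $r=p$ in \cite{BNPV}. As $\alpha\to0$ the saddle-point equations
of \cite{BNPV} give $m^2=1-T/(1+u_0m^2)$. This lies in case (b), so at that
particular overlap only a constant factor can be saved.

The capacity in case (a) is compatible with associative recall.

\begin{theorem}\label{dyn}
Fix $T>0$ and $m>0$ with $m^2<1-T$, and fix $m_0,\eta\in(0,1)$. Let
$2\le r=o(N)$. With probability tending to one there is a network with $r$
hidden units that stores the first $p\ge(1-\eta)r\ln(N/r)/h_*$ patterns and has
the following property. Start the dynamics from $x(0)$ proportional to
$m_0\xi^\mu+\sqrt{1-m_0^2}\,g$, with $g$ an independent standard gaussian
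vector. Then
\[
\frac1\tau\int_0^\tau{\rm Prob}\big(m^\mu(t)\le m\big)\,dt\longrightarrow0
\]
uniformly in $\mu\le p$ and $N^4\le\tau\le e^N$.
\end{theorem}

We use only one property of the patterns. Let $p_0=\lceil\sqrt{rN}\rceil$, so
that $r\ln(N/r)\ll p_0\ll N$. With probability tending to one, for all
$p\le p_0$,
\begin{equation}
\text{all singular values of }\Xi=(\bar\xi^1,\dots,\bar\xi^p)
\text{ are }1+o(1) \label{sv}
\end{equation}
(see \cite{V12}). From now on we fix patterns satisfying \eqref{sv}. The same
property holds for unbiased binary patterns, and hence so do both theorems.

\section{Equilibrium states and storage capacity}

We first describe the state of the network when the hidden units are clamped.
We then prove a matrix inequality, derive the upper bound from it, and construct
networks that meet the bound.

\subsection{The clamped network}

Let $A\ge0$ be a symmetric matrix and $b$ a vector, and let $0<R\le1$ and
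$\kappa\ge10$. On the ball $|z|<R$ consider the probability measure
\begin{equation}
\nu(dz)\propto s^{\kappa/2}
\exp\Big[-\frac1\eps\Big(\frac12z\cdot Az-b\cdot z\Big)\Big]dz,
\qquad s=R^2-|z|^2. \label{nu}
\end{equation}
We regard it also as a measure on the hemisphere of points $(\sqrt s,z)$, and
write $\av{\cdot}$ for its averages. It arises when $(v,z)$ lies on a sphere of
radius $R$, the energy does not depend on $v\in\mathbb R^{\kappa+2}$, and we
condition on $v/|v|$. The next lemma is a thermal counterpart of the hidden
convexity of quadratic minimization on a sphere \cite{MS83}.

\begin{lemma}\label{clamp}
For smooth $\varphi$ on the closed hemisphere, unit vectors $e$ and $u>0$,
\begin{equation}
\Var\varphi\le\kappa^{-1}\av{|\nabla\varphi|^2},\qquad
\nu\big(|e\cdot(z-\av z)|\ge u\big)\le2e^{-\kappa u^2/2}. \label{poinc}
\end{equation}
Moreover, there is $\lambda\ge\eps\kappa$ such that $z_*=(A+\lambda)^{-1}b$
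satisfies $|\av z-z_*|=O(\kappa^{-1/2})$ and
\begin{equation}
|z_*|^2+\eps\tr(A+\lambda)^{-1}+\eps\kappa/\lambda=R^2+O(\kappa^{-1/2}).
\label{saddle}
\end{equation}
The implied constants are absolute.
\end{lemma}

\begin{proof}
Write the density as $e^{-U}$. Then
$\partial^2U\ge(\kappa/s)(1+2zz^T/s)$. The Brascamp--Lieb inequality
\cite{BL76} states that, for $U$ with positive definite Hessian,
\[
\Var\varphi\le\av{\partial\varphi\cdot(\partial^2U)^{-1}\partial\varphi}.
\]
The metric of the hemisphere is $1+zz^T/s$, and $s\le1$. This gives the first
bound in \eqref{poinc}. The second is gaussian concentration for measures with
$\partial^2U\ge\kappa$ \cite{BGL14}.

Put $\hat\lambda=\eps\kappa/s$ and $\lambda=\av{\hat\lambda}$. We have
$\partial\hat\lambda=2\hat\lambda z/s$ and
$z\cdot(\partial^2U)^{-1}z\le s^2/(2\kappa)$. Hence
$\Var\hat\lambda\le(2/\kappa)\av{\hat\lambda^2}$, and
$\av{|\hat\lambda/\lambda-1|}=O(\kappa^{-1/2})$. With $G=(A+\lambda)^{-1}$,
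\[
\eps\,G\,\partial U=z-z_*+(\hat\lambda-\lambda)Gz,
\]
and the last term has norm at most $|\hat\lambda/\lambda-1|$. Integration by
parts gives $\av{G\partial U}=0$ and $\av{z\cdot G\partial U}=\tr G$. Up to
errors $O(\kappa^{-1/2})$, therefore, $\av z=z_*$ and
$\av{|z|^2}=|z_*|^2+\eps\tr G$. Finally,
$\eps\kappa/\lambda=\av{s\hat\lambda/\lambda}=\av s+O(\kappa^{-1/2})$, and
$|z|^2+s=R^2$.
\end{proof}

\subsection{A sharp matrix inequality}

Let $\|X\|_*$ be the sum of the singular values of $X$, and let $\|X\|_F^2$ be
the sum of their squares.

\begin{lemma}\label{matrix}
Let $X\ne0$ have $p$ columns. Let $A$ and $\Lambda$ be symmetric, with spectra
in a common interval $[a,ae^L]$, $a>0$. Suppose that $AX+X\Lambda$ has rank at
most $r$, and fix $h>0$. Along any sequence of such data with $p/r\to\infty$ and
$\limsup rL/p\le h$,
\[
\limsup\frac{\|X\|_*^2}{p\,\|X\|_F^2}\le\frac1{\Theta(h)}.
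\]
\end{lemma}

The constant is attained in the limit by direct sums of $r$ copies of the Cauchy
matrix $X_{jk}=\sech((j-k)h/2)$, with $A=\Lambda={\rm diag}(e^{jh})$.

The proof needs an auxiliary function. Put $f(t)=\sech^2(t/2)$ and
$f_\ell(t)=\sum_{k\in\mathbb Z}f(t+k\ell)$. The following is the Cohn--Kumar
construction \cite{CK07} for a regular polygon, which we include for
completeness.

\begin{lemma}\label{aux}
For $\ell>0$ and odd $n\ge3$ there is a real function
$g(t)=\sum_{|k|<n}g_ke^{2\pi\ii kt/\ell}$, with all $g_k\ge0$, such that
$g\le f_\ell$ everywhere and $g(j\ell/n)=f_\ell(j\ell/n)$ for $j=1,\dots,n-1$.
\end{lemma}

\begin{proof}
The product formula $f(t)=\prod_{k\ge0}[1+t^2/((2k+1)\pi)^2]^{-2}$ shows that
$f(t)$ is the average of $e^{-St^2}$, where $S>0$ is a convergent sum of
independent gamma variables. Put $\vartheta=2\pi t/\ell$ and $c=\cos\vartheta$.
By Poisson summation and Jacobi's triple product, a periodized gaussian is a
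positive multiple of
\[
\prod_{j\ge1}\big[(1-q^{2j-1})^2+2q^{2j-1}(1+c)\big]
\]
for some $0<q<1$. Thus $f_\ell$ is a power series in $1+c$ with nonnegative
coefficients. All its derivatives in $c$ are nonnegative on $[-1,1)$.

The nonzero vertices of the polygon correspond to
$c_i=-\cos((2i-1)\pi/n)$, $1\le i\le(n-1)/2$. Let $g$ be the polynomial in $c$
of degree at most $n-2$ that matches $f_\ell$ and its first derivative at these
points. Hermite's remainder formula gives $g\le f_\ell$. Newton's formula writes
$g$ as a nonnegative combination of the polynomials $P_l^2$ and $P_lP_{l+1}$,
where $P_l=\prod_{i\le l}(c-c_i)$. By the $q$-binomial theorem,
\[
2^lP_l=e^{-\ii l\vartheta}\prod_{j=0}^{2l-1}
\Big(1+e^{\ii\vartheta}e^{\ii\pi(2j-2l+1)/n}\Big)
=\sum_{k=0}^{2l}e^{\ii(k-l)\vartheta}
\prod_{j=1}^k\frac{\sin((2l-j+1)\pi/n)}{\sin(j\pi/n)}.
\]
These Fourier coefficients are positive because $2l<n$. Hence those of $g$ are
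nonnegative.
\end{proof}

\begin{proof}[Proof of Lemma \ref{matrix}]
\emph{Reduction to a positive equation.} Normalize $\|X\|_F^2=p$ and fix
$0<\eta<1$. Let $M$ be the diagonal matrix of those singular values of $X$ that
lie in $[\eta,1/\eta]$. Its size is at most $p$, and
\begin{equation}
\|X\|_*\le\tr M+2\eta p,\qquad \tr M^2\le p. \label{trunc}
\end{equation}
We may assume that $M$ is not empty. Compress $AX+X\Lambda$ to the corresponding
left and right singular vectors. This gives a matrix $F=A'M+M\Lambda'$ of rank
at most $r$, where $A'$ and $\Lambda'$ have spectra in $[a,ae^L]$. With
$C=A'+\Lambda'$,
\[
CM+MC=F+F^T.
\]
The quadratic form on the right vanishes on $\ker F$, so its positive part $P$
has rank at most $r$. Define
\[
C_+=\int_0^\infty e^{-sM}Pe^{-sM}ds,\qquad\text{so that}\qquad C_+M+MC_+=P.
\]
The same integral with $F+F^T$ in place of $P$ equals $C$, and hence
$C_+\ge C\ge2a$. Also $\|C_+\|\le\|P\|/(2\eta)\le\|C\|/\eta^2$. The eigenvalues
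of $C_+$ are therefore $2ae^{t_i}$ with
\[
0\le t_i\le L':=L+2\ln(1/\eta).
\]
In an eigenbasis of $C_+$ we have $M_{ij}=P_{ij}/[2a(e^{t_i}+e^{t_j})]$. Since
$P$ is a Gram matrix of rank at most $r$, there are $u_i\in\mathbb R^r$ with
$M_{ij}=(u_i\cdot u_j)\sech((t_i-t_j)/2)$. Thus
\begin{equation}
\tr M=\sum_i|u_i|^2,\qquad
\tr M^2=\sum_{i,j}(u_i\cdot u_j)^2f(t_i-t_j). \label{energy}
\end{equation}

\emph{Passage to a circle.} Fix $h'>h$. Let $n$ be the least odd integer with
$n\ge p/r$, and put $\ell=nh'$. Then $nr\sim p$ and $\ell-L'\to\infty$. Set
$S_\pm=\sum_ie^{\pm t_i}u_iu_i^T$. We have $f(t)\ge e^{-|t|}$ and
$|t_i-t_j|\le t_i+t_j\le2L'-|t_i-t_j|$. By \eqref{energy},
\[
\|S_-\|_F^2\le\tr M^2,\qquad\|S_+\|_F^2\le e^{2L'}\tr M^2.
\]
Using $f(t)\le4e^{-t}$ and the symmetry in $i$ and $j$, we obtain
\begin{equation}
\Sigma:=\sum_{i,j}(u_i\cdot u_j)^2f_\ell(t_i-t_j)
\le\tr M^2+8\sum_{k\ge1}e^{-k\ell}\tr(S_+S_-)\le(1+o(1))p. \label{wrap}
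\end{equation}

\emph{The energy bound.} Write $f_\ell=(f_\ell-g)+g$, with $g$ from Lemma
\ref{aux}. In the first part keep only the terms $i=j$. This gives
\begin{align*}
\Sigma&\ge[f_\ell(0)-g(0)]\sum_i|u_i|^4
+\sum_kg_k\Big\|\sum_ie^{2\pi\ii kt_i/\ell}u_iu_i^T\Big\|_F^2\\
&\ge\big[f_\ell(0)-g(0)+ng_0\big]\frac{(\tr M)^2}{nr}.
\end{align*}
In the second line we kept $k=0$ and used the Cauchy--Schwarz inequality twice:
there are at most $nr$ vectors $u_i$, and $\sum_iu_iu_i^T$ is an $r\times r$
matrix. Since $g$ has degree less than $n$, $ng_0=\sum_{j=0}^{n-1}g(jh')$. The
last bracket therefore equals $\sum_{j=0}^{n-1}f_\ell(jh')=\Theta(h')$.

Together with \eqref{trunc} and \eqref{wrap}, this yields
$\limsup\|X\|_*/p\le\Theta(h')^{-1/2}+2\eta$. Now let $\eta\to0$ and $h'\to h$.
\end{proof}

\subsection{The upper bound}

Suppose that, along some sequence of $N$, a network stores $p\le p_0$ patterns
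with $p/r\to\infty$. Put $\kappa=\lceil\sqrt{pr}\,\rceil$, so that
$r\ll\kappa\ll p$.

We first decompose $\pi$ into measures of the form \eqref{nu}. As in
\cite{BB19}, we use a Hubbard--Stratonovich field to obtain components with a
spectral gap. Diagonalize the compression of $D$ to the orthogonal complement of
the hidden subspace. Write $x=(y,v,z)$, where $v$ collects the $\kappa+3$ lowest
modes, and let $d_*$ be the largest of their eigenvalues. Subtracting the
constant $d_*|x|^2/2$ brings the energy to the form
\[
\tfrac12z\cdot Az-z\cdot By-\tfrac12v\cdot A_0v-v\cdot B_0y+\tilde V(y),
\qquad 0\le A\le1,\quad A_0\ge0.
\]
The factor $\exp(v\cdot A_0v/2\eps)$ is the average of $e^{g\cdot v}$ over a
centred gaussian vector $g$ of covariance $A_0/\eps$. Given $g$ and $y$, the
weight depends on $v$ only through its component along $g+B_0y/\eps$. (If this
vector vanishes, take any fixed direction.) Condition on $g$, on $y$, on this
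component of $v$, and on the direction of the remaining $\kappa+2$ components.
This exhibits $\pi$ as a mixture of measures \eqref{nu} on hemispheres. All of
them have the same matrix $A$, and their fields $b=By$ lie in one subspace of
dimension at most $r$. The function $V$ affects only the weights of the mixture.

For each stored pattern, \eqref{rate} provides a function $\varphi$ vanishing
outside the cap with $\int|\nabla\varphi|^2d\pi<(2r/T)\int\varphi^2d\pi$. The
same strict inequality must hold for some component $\nu_\mu$ of the mixture.
Restricting the gradient to its hemisphere can only decrease the left side. By
the Cauchy--Schwarz inequality and \eqref{poinc},
\[
\big[1-\nu_\mu(m^\mu>m)\big]\av{\varphi^2}\le\Var\varphi
\le\frac{2r}{T\kappa}\av{\varphi^2}.
\]
Hence $\nu_\mu(m^\mu>m)\to1$ uniformly in $\mu$.

Let $\Pi$ be the projection on the coordinates $(y,v)$. By \eqref{sv},
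$\sum_\mu|\Pi\bar\xi^\mu|^2\le(1+o(1))(r+\kappa+3)=o(p)$. After discarding $o(p)$
patterns we may assume that $|\Pi\bar\xi^\mu|=o(1)$ uniformly. Lemma
\ref{clamp} now assigns to each remaining pattern a vector
$z_\mu=(A+\lambda_\mu)^{-1}By_\mu$ with
\begin{equation}
\lambda_\mu\ge\frac rN,\qquad \bar\xi^\mu\cdot z_\mu\ge m-o(1),\qquad
|z_\mu|^2\le1-\frac T{1+\lambda_\mu}+o(1). \label{states}
\end{equation}
The second bound follows from the concentration in \eqref{poinc}. The third
follows from \eqref{saddle}, because $A\le1$ and $z$ has $N-o(N)$ components.

Next we count such vectors. Suppose that $p'$ of them have
$\lambda_\mu\ge\delta$ and $|z_\mu|^2\le q+o(1)$, where $q$ is fixed and
$\delta\in(0,1]$ may depend on $N$. We claim that
\begin{equation}
\frac{p'}r\to\infty\quad\text{and}\quad\limsup\frac{r\ln(7/\delta)}{p'}\le h
\qquad\text{imply}\qquad m^2\Theta(h)\le q. \label{count}
\end{equation}
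To bring the multipliers into a bounded interval, put $A_1=A+\delta/2$ and
$\lambda'_\mu=\lambda_\mu-\delta/2$, and define
\[
\tilde A=A_1(1-A_1/3)^{-1},\qquad
\tilde\lambda_\mu=\lambda'_\mu(1+\lambda'_\mu/3)^{-1}.
\]
The numbers $\tilde\lambda_\mu$ and the spectrum of $\tilde A$ lie in
$[3\delta/7,3]$, and
\[
(\tilde A+\tilde\lambda_\mu)z_\mu=(1+\lambda'_\mu/3)^{-1}(1-A_1/3)^{-1}By_\mu.
\]
Thus Lemma \ref{matrix} applies, with $L=\ln(7/\delta)$, to the matrix $X$ whose
columns are these $z_\mu$. By \eqref{sv} and \eqref{states},
\[
p'(m-o(1))\le\sum_\mu\bar\xi^\mu\cdot z_\mu\le(1+o(1))\|X\|_*,
\]
while $\|X\|_F^2\le p'(q+o(1))$. This proves \eqref{count}.

We use \eqref{count} twice. First fix $\delta_0\in(0,1)$. If a positive fraction
of the patterns had $\lambda_\mu\ge\delta_0$ along a subsequence, we would get
$m^2\Theta(h)\le1$ for every $h>0$, which is false. Thus all but $o(p)$ of the
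vectors satisfy $|z_\mu|^2\le q+o(1)$ with $q=1-T/(1+\delta_0)$. By
\eqref{states}, $m^2\le q$. Letting $\delta_0\to0$ gives $m^2\le1-T$. For
$m^2>1-T$ the ratio $p/r$ therefore cannot diverge along any subsequence. This
is the upper bound in Theorem \ref{cap}(b).

Now suppose also that $p\ge r\ln(N/r)/h$. Apply \eqref{count} to the same
$p-o(p)$ vectors with $\delta=r/N$, and again let $\delta_0\to0$. We find
$m^2\Theta(h)\le1-T$, that is, $h\ge h_*$. This is the upper bound in Theorem
\ref{cap}(a).

\subsection{Optimal networks}\label{construct}

The bound $p_c\ge r$ is elementary. Take the span of $r$ patterns as hidden
subspace, and put $V=K\prod_\mu\big|y-\xi^\mu/|\xi^\mu|\big|^2$. A fixed cutoff
function around one zero of $V$, inserted in \eqref{rate}, shows that
$\gamma_\mu\to0$ as $K\to\infty$.

Now let $m^2<1-T$ and fix $h>h_*$. Choose $m_1>m$ with $m_1^2\Theta(h)<1-T$, and
fix $0<\zeta<1/3$. Put
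\begin{gather*}
\rho=\sqrt{r/N},\qquad\omega=(N/r)^\zeta,\qquad\kappa=\lceil\omega r\rceil,
\qquad n=\Big\lfloor\frac{1-3\zeta}h\ln\frac Nr\Big\rfloor,\\
d_j=e^{-jh}/\omega,\qquad a_j=2m_1\sqrt{2nd_j}\qquad(j=1,\dots,n).
\end{gather*}
Every power of $n$ is $o(\omega)$. For large $N$,
\begin{equation}
d_n\ge\omega^2\rho^2,\qquad a_n\ge\omega\rho,\qquad
\sum_ja_j^2=O(n/\omega). \label{scales}
\end{equation}
We shall store $p=nr$ patterns. This suffices, since $h-h_*$ and $\zeta$ may be
arbitrarily small. As in scaffold models of memory \cite{SCF22}, predetermined
attractors of the hidden units serve as addresses. Here the addresses are decoded
by the spherical multiplier.

\paragraph{The pair couplings.}
Use orthonormal coordinates $x=(y,z_1,\dots,z_n,w,v)$, with
$y,z_j\in\mathbb R^r$ and $v\in\mathbb R^{\kappa+2}$. Define
\begin{equation}
x\cdot Dx=\sum_{j=1}^n\Big|\sqrt{d_j}\,z_j-\frac y{\sqrt{2n}}\Big|^2+|w|^2.
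\end{equation}
This is at most $2\sum_jd_j|z_j|^2+|y|^2+|w|^2\le|x|^2$, so $0\le D\le1$.

Label the patterns by $\mu=(j,i)$ with $j\le n$ and $i\le r$. For each $j$ let
the vectors $u_{(j,i)}$ form an orthonormal basis of $\mathbb R^r$. The address
of pattern $\mu$ is $y_\mu=a_ju_\mu$.

The coordinates must still be oriented with respect to the patterns. Let $Y$
have columns $y_\mu$, so that $\|Y\|^2=\sum_ja_j^2=o(1)$. Let $O$ be the
$p\times p$ orthogonal matrix whose column $\mu=(j,i)$ is $u_\mu$ placed in block
$j$. Put $Z=O(\Xi^T\Xi-Y^TY)^{1/2}$. Since $Y^TY+Z^TZ=\Xi^T\Xi$, we can choose
the coordinates so that $\Xi$ has $y$-block $Y$, $z$-block $Z$, and no other
components. By \eqref{sv}, $\|Z-O\|=o(1)$. Uniformly in $x$ and $\mu$,
therefore,
\begin{equation}
m^\mu=u_\mu\cdot z_j+o(1). \label{overlap}
\end{equation}

\paragraph{Decoding an address.}
Condition $\pi$ on $y$ and on $v/|v|$, and suppose that $|y-y_\mu|\le\rho$. Then
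$y/a_j=u_\mu+o(1)$. The conditional law $\nu$ of $(z_1,\dots,z_n,w)$ has the form
\eqref{nu}, with $R^2=1-o(1)$ and with $A$ equal to $d_k$ on block $k$ and to $1$
on $w$. In Lemma \ref{clamp}, $z_*$ has no $w$-component, and its block $k$ is
\[
z_{*k}=\frac{2m_1\sqrt{d_jd_k}}{d_k+\lambda}\,\frac y{a_j}.
\]
If $\lambda\ge d_j$, then by \eqref{scales} the left side of \eqref{saddle} is
at most
\[
m_1^2\Theta(h)+o(1)+T+\frac{T(nr+\kappa)}{Nd_n}=m_1^2\Theta(h)+T+o(1).
\]
This is bounded away from $1$ from below, a contradiction. Hence $\lambda<d_j$,
and $u_\mu\cdot z_{*j}\ge m_1-o(1)$. Put $m_2=(m+m_1)/2$. From \eqref{poinc} and
\eqref{overlap} we obtain a constant $c>0$ such that
\begin{equation}
\nu(m^\mu\le m_2)\le e^{-c\kappa}\qquad\text{whenever }|y-y_\mu|\le\rho.
\label{decode}
\end{equation}

\paragraph{The escape rate.}
Let $K$ be a sufficiently large constant, depending only on $T$. Suppose that $V$
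has a well at each address, in the sense that
\begin{equation}
V\le\rho\ \text{ for }|y-y_\mu|\le\rho^4,\qquad
V\ge K\rho\ \text{ for }\rho/2\le|y-y_\mu|\le\rho. \label{well}
\end{equation}
Write $x=(y,\sqrt{1-|y|^2}\,e)$ with $e$ a unit vector. The marginal density of
$y$ is proportional to
\[
e^{-V(y)/\eps}\,(1-|y|^2)^{(N-r-2)/2}\int e^{-x\cdot Dx/2\eps}\,de.
\]
For $|y|\le1/2$, the logarithms of the last two factors have gradients $O(N)$.
The ratio of the Gibbs measure of the shell in \eqref{well} to that of the small
ball is thus at most
\[
\rho^{-3r}\exp\big[O(N\rho)-(K-1)N\rho/T\big]\le e^{-N\rho}\le e^{-\kappa}.
\]
Here we used $r\ln(1/\rho)\le N\rho$.

In \eqref{rate} take $\varphi=\chi(y)\psi(m^\mu)$, with smooth factors taking
values in $[0,1]$. Let $\chi=1$ for $|y-y_\mu|\le\rho/2$, let $\chi=0$ for
$|y-y_\mu|\ge\rho$, and let $|\partial\chi|\le4/\rho$. Let $\psi$ be a fixed
function equal to $0$ below $m$ and to $1$ above $m_2$. Write
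$P=\pi(|y-y_\mu|\le\rho/2)$. By \eqref{decode} and the shell estimate,
\[
\int\varphi^2d\pi\ge P/2,\qquad
\int|\nabla\varphi|^2d\pi=O\big(\rho^{-2}e^{-\kappa}+e^{-c\kappa}\big)P.
\]
Since $\eps\rho^{-2}\le T$, it follows that
$\gamma_\mu\le\exp[-r(N/r)^{\zeta/2}]\le r/N$ for large $N$.

\paragraph{Two choices of potential.}
Let $u_{(j,i)}$ be the $i$-th coordinate vector. By \eqref{scales}, the gaps
between the points $0,a_1,\dots,a_n$ are much larger than $\rho$. Within distance
$\rho$ of each of these points $a$, put $\phi(s)=4K(s-a)^2/\rho$. Extend $\phi$
smoothly with $|\phi'|\le9K$. Then $V=\sum_i\phi(y_i)$ satisfies \eqref{well}.

For a quartic potential, assume $r/\ln\ln N\to\infty$ and let
$l=\lceil\log_2n\rceil=o(r)$. Make $l$ of the coordinates $w$ into further hidden
units $y'_1,\dots,y'_l$. Put $y'_0=a_1$ and $q_k=\exp(-2^{k-1}h/2)$, and define
\[
V=\rho^{-4}\Big[\sum_{k=1}^l(y'_k-y'_{k-1})^2(y'_k-q_ky'_{k-1})^2
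+\sum_{i=1}^ry_i^2(y_i-y'_l)^2\Big].
\]
The binary digits of $j-1$ determine a zero of $V$ with $y'_l=a_j$ and
$y=y_\mu$. We use it as the address. Its norm is $o(1)$, so the preceding
estimates hold with $(y,y')$ as the clamped variables.

Each term of $V$ is the square of a product of two affine factors, exactly one of
which vanishes at the address. For displacements $\Delta$ with $|\Delta|\le\rho$,
the other factor has modulus between $\rho$ and $1$, by \eqref{scales}. The
vanishing factors form a vector $(1-S)\Delta$, where $S$ is a weighted shift with
$\|S\|\le1$ and $S^{l+1}=0$. Hence
\[
\rho^{-2}(l+1)^{-2}|\Delta|^2\le V\le4\rho^{-4}|\Delta|^2.
\]
This implies \eqref{well}, because $l=O(\ln\ln(1/\rho))$. The extra units number
$o(r)$, so they can be taken out of the original budget without changing the
asymptotic capacity. This completes the proof of Theorem \ref{cap}.

\section{Recall dynamics}

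To prove Theorem \ref{dyn} we keep the pair couplings of section
\ref{construct} and change the addresses and the wells. Noise in a cue shrinks
the address by the factor $m_0$ but hardly changes its direction. We therefore
give each pattern its own direction.

Split $\mathbb R^r$ into coordinate blocks of dimension two or three. Let
$u_{(j,i)}$ be the $i$-th coordinate vector rotated through the angle $j/n$ in
its block. In dimension three the axis is $(1,1,1)$. For each $j$ these vectors
form an orthonormal basis, and any two of the $nr$ vectors are at distance at
least $1/(2n)$. Put
\[
Q_\mu(y)=\frac{(u_\mu\cdot y-a_j)^2}{(1-m_0/2)^2a_j^2}
+\frac{n^4}{a_j^2}\,\big|y-(u_\mu\cdot y)u_\mu\big|^2.
\]
The ellipsoid $Q_\mu\le1$ lies in a cone of opening $O(n^{-2})$ around $u_\mu$
and avoids the origin. For large $N$ the ellipsoids are therefore disjoint. They
lie in $|y|^2\le1/2$, and their semi-axes are between $\rho$ and $1$.

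With $\Gamma=\rho^{-3}$, let $V=\Gamma Q_\mu$ on each ellipsoid, and extend it
smoothly with $0\le V\le2\Gamma$. Since
$|y-y_\mu|^2\le Q_\mu\le\rho^{-2}|y-y_\mu|^2$, condition \eqref{well} holds and
the patterns are stored.

\paragraph{The hidden units find the address.}
Write $Q=Q_\mu$. The hidden component of $\bar\xi^\mu$ is exactly $y_\mu$. That
of $g/\sqrt N$ has size $O(\rho)$ in probability, and $\rho\ll a_j/n^2$. Thus, in
probability,
\[
Q(y(0))\to\Big(\frac{1-m_0}{1-m_0/2}\Big)^2<1.
\]
Inside the ellipsoid we have
$|\nabla Q|^2\ge(1-|y|^2)|\partial Q|^2\ge2Q$ and
\[
\eps\Delta Q\le\eps\tr\partial^2Q+T|y|\,|\partial Q|\le2+|\nabla Q|.
\]
The quadratic part of the energy has gradient at most one. Therefore
\begin{equation}
\mathcal LQ\le-\Gamma|\nabla Q|^2+2|\nabla Q|+2
\le3-\tfrac12\Gamma|\nabla Q|^2\le3-\Gamma Q. \label{drift}
\end{equation}
With $\theta=\Gamma/(4\eps)$ it follows that
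\[
\mathcal Le^{\theta Q}
=\theta e^{\theta Q}\big(\mathcal LQ+\eps\theta|\nabla Q|^2\big)
\le\theta e^{\theta Q}(3-\Gamma Q/2)\le3\theta e^{3/(2\eps)}.
\]
Start from $Q\le1-c$, with $c>0$ fixed. By Dynkin's formula, the probability of
leaving the ellipsoid before time $\tau\le e^N$ is at most
$e^{-c\theta}+3\theta\tau e^{3/(2\eps)-\theta}$. This tends to zero because
$\theta/N\to\infty$.

By \eqref{drift}, the expected integral of $Q$ up to the earlier of $\tau$ and
the exit time is at most $(1+3\tau)/\Gamma$. Since $Q>\rho^2$ whenever
$|y-y_\mu|>\rho$, we obtain
\begin{equation}
\frac1\tau\int_0^\tau{\rm Prob}\big(|y(t)-y_\mu|>\rho\big)dt\le4\rho+o(1).
\label{find}
\end{equation}

\paragraph{The other neurons follow.}
We use entropy dissipation averaged over time, as in \cite{BCESZ22}. Let $F_t$
be the density of $x(t)$ with respect to $\pi$. The cue is the radial projection
of a shifted isotropic gaussian, so its entropy relative to the uniform measure
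is at most $m_0^2|\xi^\mu|^2/[2(1-m_0^2)]=O(N)$. The oscillation of $E/\eps$ is
$O(N\Gamma)$. Hence $\int F_0\ln F_0\,d\pi=O(N\Gamma)$. From
\[
\frac d{dt}\int F_t\ln F_t\,d\pi=-4\eps\int|\nabla\sqrt{F_t}|^2d\pi
\]
and $\Gamma\le N^{3/2}$ we find, for $\tau\ge N^4$,
\begin{equation}
\frac1\tau\int_0^\tau dt\int|\nabla\sqrt{F_t}|^2d\pi=O(N^2\Gamma/\tau)=o(1).
\label{fisher}
\end{equation}
Condition $\pi$ on $y$ and $v/|v|$, with $|y-y_\mu|\le\rho$. For
$\varphi=\sqrt{F_t}$, the bounds \eqref{poinc} and \eqref{decode} give
\[
\av{\varphi^2\,1_{m^\mu\le m}}\le2\Var\varphi+2\nu(m^\mu\le m)\av\varphi^2
\le\frac2\kappa\av{|\nabla\varphi|^2}+2e^{-c\kappa}\av{\varphi^2}.
\]
Integrate over the conditioning and average over $t$. By \eqref{fisher}, the
event that $m^\mu(t)\le m$ and $|y(t)-y_\mu|\le\rho$ has time-averaged
probability $o(1)$. Together with \eqref{find}, this proves Theorem \ref{dyn}.

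\section{Conclusions}

For $r=o(N)$ hidden units, fixed $T>0$ and pair couplings of spectral width at
most one, the optimal capacity of a spherical network changes order on the line
$m^2=1-T$. At higher overlap, the choice of one nonlinear unit per pattern made
in \cite{BNPV} is optimal up to a constant. At lower overlap the capacity is
asymptotic to $r\ln(N/r)/h_*$, whatever nonlinearity is allowed. It is approached
by identical units with bounded response and, for $r\gg\ln\ln N$, by a quartic
Hamiltonian.

The optimal networks are designed from the whole pattern set and are not Hebbian.
We have proved that their retrieval states are long-lived, and make no claim
about global stability or the absence of spurious states. The constant in the
high-overlap regime, the order of the capacity on the transition line, and the
exact capacity at a fixed ratio $r/N$ remain open.

\end{document}
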